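# A Short Proof of Local Convergence for Distance Distribution Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Dokmanić reconstruct a point set from its unlabeled distances by projected gradient descent. Their main theorem states that, for noiseless data and the squared Euclidean loss, a suitable step contracts the error inside an explicit ball around a solution. We give a short, self-contained proof with the same radius, step sizes and contraction factors. It rests on one inequality: inside the ball, the error of linearizing the measurements is at most a fixed fraction of the residual. Under the same assumptions we also obtain a linear rate that does not deteriorate near the solution. For points on a line or a loop, the step size and the rate can be chosen independently of the number of grid cells.

**Index terms:** unassigned distance geometry, turnpike problem, projected gradient descent, tangential cone condition.

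## 1 Introduction

In unassigned distance geometry, one knows the pairwise distances among $N$ points but not which pair produced which distance, and one has to find the points. The problem appears in several settings.

- On a line it is the turnpike problem of DNA restriction mapping, and on a loop it is the beltway problem [9].
- In three dimensions it models the determination of molecules and nanostructures from interatomic distances [1].

Huang and Dokmanić [5] encode the points as an indicator vector on a grid, relax this vector to a polytope, and fit the distance histogram by projected gradient descent. Their main result [5, Theorem 3.2] describes a neighbourhood of each solution in which the method contracts the error. This paper gives a simpler proof of that result.

### 1.1 Prior work

Early methods search over assignments of the distances, for example by backtracking [9]. The relaxation of [5] avoids this search. A later version [6] specializes to lines and loops and keeps a convergence theorem of the same form. Wong et al. [10] show that a box relaxation is exact for binary phase retrieval. Fan et al. [3] replace the polytope by a sparsity constraint and prove convergence to a stationary point.

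The only earlier proofs of the theorem that we know are those of Huang and Dokmanić. Our comparison is with the proof in [5], and we have not checked the appendices of later versions. That proof has three long parts:

- an analysis of the set of normalized feasible directions, which shows that the radius is positive (Appendix A.5 there);
- the expansion and factorization of a quartic expression, which bounds the correlation between the gradient and the error ((A.30)–(A.33));
- a case analysis of the projection ((A.42)–(A.55)).

Its outline resembles the regularity-condition argument for Wirtinger flow [2].

Our argument comes instead from the theory of nonlinear inverse problems. Hanke, Neubauer and Scherzer [4] showed that Landweber iteration decreases the error when the linearization error is dominated by the residual. This is the *tangential cone condition*. See [8] for cone constants up to $1$, and [7] for projected gradient methods. That mechanism is classical. Our contribution is to observe that the ball of [5] is a region where the condition holds at the solution, with constant $2q-1$ for the parameter $q$ of the theorem.

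### 1.2 Proposed approach

Let $h$ be the error, $r$ the residual of the histogram, and $b$ the histogram of $h$ itself. Since the measurements are quadratic, their derivative in the direction $h$ is exactly $r-b$ at the solution and $r+b$ at the current iterate. The first identity and the triangle inequality give

$$\|b\|_2\le(2q-1)\|r\|_2 \tag{1.1}$$

inside the ball. The second identity turns (1.1) into a decrease of the error. No quartic has to be expanded.

The other two long parts also disappear. Positivity of the radius follows from an identity for the zero-distance measurement, and the projection is handled by its standard nonexpansiveness.

From [5] we retain the constant $\lambda$, the idea of using the zero distance, and two elementary norm bounds, (A.29) and (A.34) there. Everything that we use is proved below. We do not treat the Hellinger and cross-entropy losses of [5].

## 2 Distance distribution matching

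Let there be $M$ cells and $1\le N<M$ points. The relaxed indicator vectors form the convex set

$$\mathcal S=\Big\{x\in[0,1]^M:\ \sum_m x_m=N\Big\}.$$

Let $\mathcal R$ be the finite set of possible distances. In [5], the entry $A_y(i,j)$ is $1$ if cells $i$ and $j$ are at distance $y$, and $0$ otherwise. We assume only that the matrices $A_y$ are symmetric and that

$$A_0=I,\qquad A_y(i,j)\ge0,\qquad \sum_{y\in\mathcal R}A_y(i,j)\le1\quad\text{for all } i,j. \tag{2.1}$$

Define the symmetric bilinear map

$$B(u,v)=\big(u^TA_yv\big)_{y\in\mathcal R}.$$

The data are $B(x^*,x^*)$ for some $x^*\in\mathcal S$. The residual, the loss and its gradient at $x$ are

$$r=B(x,x)-B(x^*,x^*),\qquad J(x)=\tfrac14\|r\|_2^2,\qquad \nabla J(x)=\sum_y r_yA_yx. \tag{2.2}$$

With $\mathcal P$ the Euclidean projection onto $\mathcal S$, the iteration is

$$x_{t+1}=\mathcal P\big(x_t-\eta\nabla J(x_t)\big). \tag{2.3}$$

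## 3 Convergence to a global optimizer

The neighbourhood is determined by the constants

$$\sigma=\max_y\|A_y\|_{\rm op},\qquad \lambda=\inf_{x\in\mathcal S,\ x\ne x^*}\frac{\|B(x^*,x-x^*)\|_2^2}{\|x-x^*\|_1^2}. \tag{3.1}$$

These are $\sigma_{\max}$ and $\lambda(E)$ in [5], because $\|B(x^*,h)\|_2^2=h^TEh$ for $E=\sum_yA_yx^*x^{*T}A_y$.

### 3.1 Noiseless recovery

In the noiseless case $x^*$ is binary, and $\lambda$ has a universal lower bound.

**Lemma 3.1** *If $x^*\in\mathcal S\cap\{0,1\}^M$, then $\lambda\ge\frac14$.*

**Proof** See Appendix A.1.

**Theorem 3.2** *Assume (2.1). Let $x^*\in\mathcal S\cap\{0,1\}^M$ and $\frac12<q<1$. Suppose that $x_t\in\mathcal S$ satisfies*

$$0<\|x_t-x^*\|_2<\tau:=\Big(2-\frac1q\Big)\sqrt{\frac\lambda\sigma},$$

*and put $L=|\mathcal R|\,\sigma^2\|x_t\|_2^2$. Then $J(x_t)>0$, and the following hold.*

*(a) Let*

$$\max\Big\{0,\ 1-\frac{4(1-q)^2J(x_t)}{L\tau^2}\Big\}<\mu<1,\qquad \nu=\sqrt{\frac{(1-q)^2}{L^2}-\frac{(1-\mu)\tau^2}{4LJ(x_t)}}.$$

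*Every step size with $\big|\eta-\frac{1-q}{L}\big|<\nu$ is positive and gives*

$$\|x_{t+1}-x^*\|_2^2<\mu\,\|x_t-x^*\|_2^2.$$

*(b) If $0<\eta<2(1-q)/L$ and $\gamma=\eta(2-2q-\eta L)$, then*

$$\|x_{t+1}-x^*\|_2^2\le\Big(1-\frac{\lambda\gamma}{q^2}\Big)\|x_t-x^*\|_2^2.$$

*In particular, if $\eta=(1-q)/L$ at every iteration, the iterates stay in the ball and converge to $x^*$. Each step multiplies the squared error by at most $1-\frac{(1-q)^2\lambda}{q^2|\mathcal R|\sigma^2N}$.*

**Proof** See Appendix A.2.

Part (a) is the theorem of Huang and Dokmanić, with the constants derived in (A.36), (A.40) and (A.41) of [5]. In our copy of [5], the displayed statement disagrees with those formulas. It has $\sigma^2$ under the root and omits $|\mathcal R|\sigma^2$ from the step size, among other apparent misprints. We follow the derivation. Since $\sigma\ge1$, this gives the larger of the two radii.

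The factors $\mu$ allowed in (a) tend to $1$ as $J(x_t)\to0$, so (a) alone does not give a uniform linear rate. Part (b) supplies one. A different bound on the gradient removes the explicit dependence on $|\mathcal R|$.

**Corollary 3.3** *Let $\Delta$ be the largest column sum among the matrices $A_y$. Theorem 3.2 also holds with $L=\Delta N^2$. Under its hypotheses, the constant step $\eta=(1-q)/(\Delta N^2)$ gives*

$$\|x_{t+k}-x^*\|_2^2\le\Big(1-\frac{(1-q)^2}{4q^2\Delta N^2}\Big)^k\|x_t-x^*\|_2^2\qquad(k\ge0).$$

**Proof** See Appendix A.3.

On a regular grid on a line or a loop we have $\Delta\le2$, so this step size and this rate can be chosen independently of $M$.

The later formulation [6] is also covered. Its measurement matrices are the shifts $T_y$. The matrices $A_y=\frac12(T_y+T_y^T)$ define the same quadratic forms and satisfy (2.1) with $\sigma=\Delta=1$. The loss in [6] is a positive multiple of $J$, and its constant $\lambda_E$ equals $4\lambda$. Hence $\tau=(2-1/q)\sqrt{\lambda_E/4}$, which is the radius in [6, Theorem 2.4]. Symmetrized cyclic shifts satisfy (2.1) as well.

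### 3.2 Noisy recovery

The noisy analysis in [5] keeps the data $B(x^*,x^*)$ but allows $x^*\in\mathcal S$ to be fractional. Our proof uses the binary assumption only through Lemma 3.1. Theorem 3.2 therefore holds for every $x^*\in\mathcal S$ with $\lambda>0$.

Even when $\lambda=0$, the proof gives the one-step estimate (A.5) at every $x_t=x^*+h\in\mathcal S$ with

$$\sqrt\sigma\,\|h\|_2\|h\|_1\le(2-1/q)\,\|B(x^*,h)\|_2.$$

We do not claim that the iteration remains in this region.

## 4 A worked example

The radius cannot be enlarged by a universal factor. Take two cells and one point, with $x^*=(1,0)$, $A_0=I$, and $A_1$ the matrix that exchanges the coordinates. For $x=(1-s,s)$ we have $B(x^*,x-x^*)=(-s,s)$, so $\lambda=\frac12$ and $\sigma=1$. Moreover,

$$r=2s(1-s)\,(-1,1),\qquad b=2s^2\,(1,-1),\qquad \nabla J(x)=(1-2s)\,r.$$

At $s=1-\frac1{2q}$, where $\|x-x^*\|_2=\tau$, inequality (1.1) is an equality. At $s=\frac12$ the gradient vanishes, so the iteration never moves. This point lies at distance exactly $\sqrt{\lambda/\sigma}$ from $x^*$, which is the limit of $\tau$ as $q\to1$.

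## 5 Conclusion

For the squared Euclidean loss, the local convergence theorem of Huang and Dokmanić follows from two polarization identities and a tangential cone inequality, with no loss in the constants. The same inequality gives a uniform linear rate. The analysis is local and does not show that any particular initialization reaches the ball.

## A Proofs

### A.1 Lemma 3.1

**Proof** Let $x\in\mathcal S$ and $h=x-x^*$. The entries of $h$ sum to zero. They are nonpositive on the support of $x^*$ and nonnegative elsewhere. Hence $\langle x^*,h\rangle=-\frac12\|h\|_1$. Since $A_0=I$, this number is one coordinate of $B(x^*,h)$, so $\|B(x^*,h)\|_2\ge\frac12\|h\|_1$. ∎

### A.2 Theorem 3.2

**Proof** Write $x=x_t$, $h=x-x^*$ and $b=B(h,h)$, and let $r$ be as in (2.2). Since $B$ is symmetric and bilinear,

$$r-b=2B(x^*,h),\qquad r+b=2B(x,h). \tag{A.1}$$

**Step 1: the cone inequality.** We have $\|b\|_\infty\le\sigma\|h\|_2^2$. By (2.1), we also have $\|b\|_1\le\sum_{i,j}|h_i||h_j|=\|h\|_1^2$. Using in turn $\|b\|_2^2\le\|b\|_\infty\|b\|_1$, the bound $\|h\|_2<\tau$, and the definition of $\lambda$ with (A.1), we get

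$$\|b\|_2\le\sqrt\sigma\,\|h\|_2\|h\|_1\le\Big(2-\frac1q\Big)\sqrt\lambda\,\|h\|_1\le\Big(1-\frac1{2q}\Big)\|r-b\|_2.$$

Since $\|r-b\|_2\le\|r\|_2+\|b\|_2$, this rearranges to

$$\|b\|_2\le(2q-1)\|r\|_2. \tag{A.2}$$

Consequently,

$$2\sqrt\lambda\,\|h\|_1\le\|r-b\|_2\le2q\|r\|_2. \tag{A.3}$$

As $\lambda>0$ and $h\ne0$, this shows that $J(x)>0$.

**Step 2: one iteration.** By (2.2), (A.1) and (A.2),

$$2\langle\nabla J(x),h\rangle=\langle r,r+b\rangle\ge(2-2q)\|r\|_2^2.$$

By (2.2) and the Cauchy–Schwarz inequality,

$$\|\nabla J(x)\|_2\le\sigma\|x\|_2\|r\|_1\le\sqrt L\,\|r\|_2. \tag{A.4}$$

Projection onto $\mathcal S$ does not increase the distance to $x^*$. Indeed, $p=\mathcal P(w)$ is the point of the segment $[p,x^*]\subset\mathcal S$ closest to $w$. Thus $\langle w-p,x^*-p\rangle\le0$, and so $\|p-x^*\|_2\le\|w-x^*\|_2$. For every $\eta>0$, with $\gamma=\eta(2-2q-\eta L)$, we conclude that

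$$\|x_{t+1}-x^*\|_2^2\le\|h-\eta\nabla J(x)\|_2^2\le\|h\|_2^2-\gamma\|r\|_2^2. \tag{A.5}$$

Both parts of the theorem can now be read off from (A.5).

For (a), the range of $\mu$ ensures $0<\nu<(1-q)/L$, so $\eta>0$. Furthermore,

$$\gamma=\frac{(1-q)^2}{L}-L\Big(\eta-\frac{1-q}{L}\Big)^2>\frac{(1-q)^2}{L}-L\nu^2=\frac{(1-\mu)\tau^2}{\|r\|_2^2}.$$

Hence $\gamma\|r\|_2^2>(1-\mu)\|h\|_2^2$, as required.

For (b), we have $\gamma>0$, and (A.3) gives $\|r\|_2^2\ge\lambda\|h\|_2^2/q^2$. This proves the stated inequality. If $\eta=(1-q)/L$, then $\gamma=(1-q)^2/L$. Also $L\le|\mathcal R|\sigma^2N$, because $\|x\|_2^2\le\|x\|_1=N$. The next iterate is again in the ball and $x^*$ is a fixed point, so the last assertion follows by induction. ∎

### A.3 Corollary 3.3

**Proof** Write $\nabla J(x)=Wx$ with $W=\sum_yr_yA_y$. By (2.1) and the Cauchy–Schwarz inequality, $W(i,j)^2\le\sum_yA_y(i,j)\,r_y^2$. Summing over $i$ shows that each column of $W$ has norm at most $\sqrt\Delta\,\|r\|_2$. Since $\|x\|_1=N$, we obtain

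$$\|\nabla J(x)\|_2\le N\sqrt\Delta\,\|r\|_2.$$

So (A.4) holds with $L=\Delta N^2$, and the one-step estimates in (a) and (b) follow as before. Apply (b) repeatedly with $\gamma=(1-q)^2/(\Delta N^2)$ and $\lambda\ge\frac14$. ∎
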